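# How far can the choice of kernel improve empirical likelihood intervals for a density?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

With a kernel of order $r$, Chen (1996) obtained coverage errors $O(n^{-r/(r+1)})$, $O(n^{-4r/(2r+3)})$ and $O(n^{-2r/(r+1)})$ for the uncorrected, partially Bartlett corrected and fully Bartlett corrected empirical likelihood intervals for a density $f$ at a point $x$. We calculate the leading error term that survives Bartlett correction, and use sums of squares to show that after partial correction it cannot vanish identically.

Let the error be maximised over any interval of nominal levels. If $f^{(r)}(x)\ne0$, no fixed, bounded, compactly supported kernel of order $r$, with any bandwidth $h$ such that $h\to0$ and $nh\to\infty$, improves the first two rates. This holds whether the partial Bartlett factor is known or estimated.

For kernels that change with $n$ but leave each observation negligible, we find the exact trade-off in rates between standard error and worst-case coverage error over a smoothness class. Chen's first two rates are optimal for their standard errors. Longer intervals can reach $n^{-1}$ and $n^{-2}$ respectively, but no further. The third rate, which presumes a known bias, can be beaten by a trapezoidal kernel when $r=2$ and $f''(x)<0$.

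*Some key words:* Bartlett correction; Coverage error; Density estimation; Edgeworth expansion; Empirical likelihood; Lower bound.

## 1. INTRODUCTION

Suppose that $X_1,\ldots,X_n$ are independent with density $f$. The kernel estimator of $f(x)$ is the average of the variables $h^{-1}K\{(x-X_i)/h\}$. Owen's (1988, 1990) empirical likelihood for a mean therefore gives a confidence interval for $f(x)$, provided that the bandwidth $h$ makes the bias small. Hall (1991) had developed Edgeworth expansions for this estimator and its bootstrap intervals.

Chen (1996) showed that the empirical likelihood interval has coverage error of order $nh^{2r+1}+(nh)^{-1}$. His partial Bartlett correction reduces the second term to $O\{(nh)^{-2}\}$, and his full correction also absorbs the squared bias.

In an ordinary problem about a mean, the moments that enter such expansions are fixed by nature. Here they are essentially the integrals $\int K^j$, which the statistician chooses. A well-designed kernel might cancel the term in $(nh)^{-2}$ and so improve the rate. To decide whether it can, one needs the coefficient of that term.

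Earlier work gives upper bounds for the error after correction. See DiCiccio, Hall & Romano (1991) for smooth functions of means, Chen & Cui (2007) and Liu & Chen (2010) for estimating equations, and Ma & Yu (2020), who carry partial correction over to regression discontinuity designs. In the other direction, Tsao (2004) bounded coverage through the convex hull of the data, an effect that is exponentially small in $nh$ here. Calonico, Cattaneo & Farrell (2022) found optimal coverage rates within a class of Wald-type intervals. We know of no earlier calculation of the term that remains after Bartlett correction of empirical likelihood, nor of a proof that it cannot vanish.

We calculate this term for triangular arrays of bounded variables. It involves moments up to the sixth, with coefficients of both signs. Nevertheless, with the true partial Bartlett factor it always represents undercoverage, at every nominal level of at least 0·683.

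Notation is set out in § 2, and the expansions are stated in § 3. In § 4 we prove the basic lower bound. It is applied to fixed kernels in § 5, and in § 6 to kernels that depend on $n$, where we also give a matching construction. An example in § 7 shows that full correction behaves differently. The expansions are proved in the appendices.

## 2. EMPIRICAL LIKELIHOOD WITH A GENERAL WEIGHT FUNCTION

Let $\omega=\omega_n$ be a bounded nonrandom function, and let $l(t)$ be minus twice the log empirical likelihood ratio for the hypothesis $E\{\omega(X_1)\}=t$. The kernel method takes $\omega(u)=h^{-1}K\{(x-u)/h\}$. Put
$$w_i=\omega(X_i)-f(x),\quad \mu_j=E(w_i^j),\quad Y_i=(n\mu_2)^{-1/2}w_i,\quad s_j=nE(Y_i^j).$$
Then $s_2=1$, and $\delta=s_1$ is the standardised bias. By the usual duality,
$$l\{f(x)\}=2\sup_\lambda\sum\log(1+\lambda Y_i),$$
where $\lambda$ ranges over the values that make every $1+\lambda Y_i$ positive.

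Let $\beta=\frac12s_4-\frac13s_3^2$. Let $\hat\beta$ be obtained from $\beta$ by replacing each $\mu_j$ with the $j$th central sample moment of the $\omega(X_i)$, with $\hat\beta=0$ if these values all coincide. Always $0\le\hat\beta\le\frac12$. With $\operatorname{pr}(\chi_1^2\le c_\alpha)=\alpha$, we study the intervals $\{t:l(t)\le c_\alpha(1+b)\}$ for four choices of $b$:

- the uncorrected interval $I_\alpha$ has $b=0$;
- the partially corrected interval $J_{\alpha p}$ has $b=\beta$;
- its feasible version $\hat J_{\alpha p}$ has $b=\hat\beta$;
- the fully corrected interval $J_{\alpha f}$ has $b=\delta^2+\beta$.

Each result will say which of the following conditions it uses:

(i) $K$ is bounded and compactly supported, with $\int K=1$, $\int u^jK=0$ for $1\le j<r$, and $\kappa=\int u^rK\neq0$, where $r\ge2$;

(ii) $f$ has $r$ continuous derivatives near $x$, and $f(x)>0$;

(iii) $|Y_i|\le\epsilon$, where $\epsilon=\epsilon_n\to0$;

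(iv) $\delta\to0$;

(v) for some $\eta>0$, some $m=m_n$ and all large $n$, we have $\epsilon+|\delta|\le n^{-\eta}$, and the law of $Y_1$ dominates $\eta m^{3/2}n^{-1}$ times Lebesgue measure on an interval of length $m^{-1/2}$.

Under (i) and (ii), condition (iii) holds if $h\to0$ and $nh\to\infty$. Condition (v) plays the part of Cramér's condition. It holds with $m\asymp nh$ if, in addition, $K$ has a continuous nonzero derivative on some interval and
$$n^{-1+\eta'}\le h\le n^{-1/(2r+1)-\eta'}\quad\text{for some }\eta'>0. \tag{1}$$

## 3. COVERAGE ACCURACY AFTER BARTLETT CORRECTION

Define
$$B(\delta)=\tfrac53s_6-2s_3s_5-\tfrac12s_4^2+s_3^2s_4-n^{-1}\beta-2\delta(s_5-2s_3s_4+s_3^3)+\tfrac23\delta^3s_3,$$
$$\begin{aligned}Q(\delta)={}&\tfrac13s_6-\tfrac12s_3s_5-\tfrac{35}{144}s_4^2+\tfrac{11}{18}s_3^2s_4-\tfrac{19}{108}s_3^4\\&-\delta(\tfrac14s_5-\tfrac7{18}s_3s_4+\tfrac16s_3^3)-\tfrac16\delta^2\beta+\tfrac1{18}\delta^3s_3-\tfrac1{12}\delta^4 .\end{aligned}$$
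Define also two affine functions of $c$, namely $P(c)=B(0)+2(c-3)Q(0)$ and
$$\begin{aligned}\hat P(c)={}&s_6-2s_3s_5-\tfrac78s_4^2+\tfrac{17}6s_3^2s_4-\tfrac{17}{18}s_3^4\\&+c\{\tfrac23s_6-\tfrac{11}{72}s_4^2-\tfrac{41}{18}s_3^2s_4+\tfrac{89}{54}s_3^4-n^{-1}(s_4-s_3^2)\}.\end{aligned}$$
Write $\psi_\alpha=c_\alpha^{1/2}\phi(c_\alpha^{1/2})$, where $\phi$ is the standard normal density.

**THEOREM 1.** *Under* (iii)–(v), *uniformly for $\alpha$ in compact subsets of $(0,1)$,*
$$\alpha-\operatorname{pr}\{f(x)\in I_\alpha\}=\psi_\alpha(\delta^2+\beta)+o(\delta^2+s_4),\tag{2}$$
$$\alpha-\operatorname{pr}\{f(x)\in J_{\alpha p}\}=\psi_\alpha\{\delta^2+P(c_\alpha)\}+o(\delta^2+s_6),\tag{3}$$
$$\alpha-\operatorname{pr}\{f(x)\in \hat J_{\alpha p}\}=\psi_\alpha\{\delta^2+\hat P(c_\alpha)\}+o(\delta^2+s_6),\tag{4}$$
$$\alpha-\operatorname{pr}\{f(x)\in J_{\alpha f}\}=\psi_\alpha\{B(\delta)+2(c_\alpha-3)Q(\delta)\}+o(\delta^4+s_6).\tag{5}$$
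*Under* (iii) *and* (iv) *alone, these formulae hold after integration over $\alpha$ against any fixed smooth function with compact support in $(0,1)$.*

For a fixed kernel, (2) is Chen's expansion; the new content is in (3)–(5). The proof uses only that $Y_1,\ldots,Y_n$ are independent and identically distributed for each $n$ and satisfy the stated conditions. In particular $f$ may vary with $n$, which will give uniformity over classes of densities.

## 4. A LOWER BOUND

Fix a compact interval $\mathcal A\subset(0,1)$ of positive length, however short. For a family of intervals $J_\alpha$, put
$$\operatorname{err}(J)=\sup_{\alpha\in\mathcal A}|\operatorname{pr}\{f(x)\in J_\alpha\}-\alpha|.$$
We write $a_n\gtrsim b_n$ if $\liminf a_n/b_n>0$.

**THEOREM 2.** *Under* (iii) *and* (iv), *for all large $n$ and all $c\ge1$,*
$$\beta\ge s_4/6,\qquad P(c)\ge c\,s_6/60,\qquad \hat P(0)\ge s_6/216.\tag{6}$$
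*Under* (iii) *alone,*
$$\operatorname{err}(I)\gtrsim\min(1,\delta^2+s_4),\qquad \operatorname{err}(J_p),\ \operatorname{err}(\hat J_p)\gtrsim\min(1,\delta^2+s_6).\tag{7}$$

*Proof.* Let $\xi$ have the law $ny^2\operatorname{pr}(Y_1\in dy)$, so that $E(\xi^j)=s_{j+2}$. Put $a=E(\xi)$, $D=\xi-a$ and $v=E(D^2)$. Then $s_4=a^2+v$ and $\beta=\frac16a^2+\frac12v\ge s_4/6$. Substitution gives
$$P(c)=\frac{11c+3}{216}a^4+\frac{5c+1}4a^2v+\frac{5c-1}3aE(D^3)+\frac{2c-1}3E(D^4)+\frac{69-35c}{72}v^2-\frac\beta n .$$
For $c\ge1$ let $\gamma_c=(5c-1)/(4c-2)$, which lies in $[1,2]$. Completing the square, we obtain
$$\begin{aligned}P(c)={}&\frac{2c-1}3\operatorname{var}(D^2+\gamma_caD)+\frac{11c+3}{216}a^4+\frac{(5c+2)(c-1)}{12(2c-1)}a^2v\\&+\frac{13c+9}{72}v^2+\beta(v-n^{-1}).\end{aligned}\tag{8}$$
Direct expansion also shows that
$$\hat P(0)=\operatorname{var}(D^2+aD)+\tfrac12\beta^2.\tag{9}$$

By the Cauchy–Schwarz inequality, $n^{-1}\le s_4\le s_6^{1/2}$ and
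$$v=nE\{(Y_1^2-aY_1)^2\}\ge n^{-1}(1-a\delta)^2.$$
The last term of (8) is therefore at least $-2|a\delta|s_6$, and $a\delta\to0$. For any $\gamma\in[1,2]$ we have $\xi^2=(D^2+\gamma aD)+(2-\gamma)aD+a^2$, so
$$s_6=\operatorname{var}(\xi^2)+(a^2+v)^2\le2\operatorname{var}(D^2+\gamma aD)+3a^4+3v^2 .$$
Hence the first four terms of (8) add to at least $11c\,s_6/648$, which exceeds $c\,s_6/60$. Since $\frac12\beta^2\ge(a^4+v^2)/72$, the right side of (9) is at least $s_6/216$. This proves (6).

For (7) we may pass to a subsequence along which $|\delta|\to\delta_0\in[0,\infty]$. If $\delta_0>0$, the first step of Appendix 1 and the central limit theorem show that each coverage probability tends to $\operatorname{pr}\{(Z+\delta_0)^2\le c_\alpha\}$, where $Z$ is standard normal. This limit is less than $\alpha$, so (7) holds.

If $\delta_0=0$, integrate (3) against two nonnegative smooth functions supported on disjoint subintervals of $\mathcal A$. This shows that the affine function $\delta^2+P(c)$ is $O\{\operatorname{err}(J_p)\}+o(\delta^2+s_6)$ at two fixed distinct values of $c$, and hence at $c=1$. Now apply (6). The argument for $\hat J_p$ uses $c=0$ instead, and the bound for $I$ follows directly from (2). ∎

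The theorems also apply to the mean of a fixed bounded variable whose density is bounded below on some interval. There $\delta=0$ and $s_6\asymp n^{-2}$. For every such distribution, the interval with the true Bartlett factor undercovers by an amount of exact order $n^{-2}$ whenever $c_\alpha\ge1$. Some restriction on the level is needed for the sign, because the coefficient of $s_6$ in $P(c)$ is $(2c-1)/3$.

## 5. FIXED KERNELS

Write $\rho_j=\int K^j$ and $a_K=\{\kappa f^{(r)}(x)/r!\}^2/\{f(x)\rho_2\}$. Let $P_K$ and $\hat P_K$ be obtained from $P$ and $\hat P$ by setting $s_j=\rho_j\rho_2^{-j/2}$ and deleting the terms in $n^{-1}$.

**THEOREM 3.** *Assume* (i), (ii), *$f^{(r)}(x)\ne0$, $h\to0$ and $nh\to\infty$. Then*
$$\operatorname{err}(I)\gtrsim n^{-r/(r+1)},\qquad\operatorname{err}(J_p),\ \operatorname{err}(\hat J_p)\gtrsim n^{-4r/(2r+3)}.$$
*Suppose also that $K$ has a continuous nonzero derivative on some interval, that* (1) *holds, and that $c_\alpha\ge1$. Then $P_K(c_\alpha)>0$ and*
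$$\alpha-\operatorname{pr}\{f(x)\in J_{\alpha p}\}\sim\psi_\alpha\big[a_Knh^{2r+1}+P_K(c_\alpha)\{nhf(x)\}^{-2}\big].\tag{10}$$

*Proof.* We have $\delta^2\sim a_Knh^{2r+1}$ and, for $j\ge3$,
$$s_j=\{\rho_j\rho_2^{-j/2}+o(1)\}\{nhf(x)\}^{1-j/2}.$$
Insert these in (7) and minimise over $h$. The second part follows from (3) and (6). ∎

The bandwidth that minimises the right side of (10) is
$$h=\left\{\frac{2P_K(c_\alpha)}{(2r+1)a_Kf(x)^2}\right\}^{1/(2r+3)}n^{-3/(2r+3)},$$
which supplies the constant for the order that Chen recommended.

Estimating the Bartlett factor can reverse the sign of the residual term. For the biweight kernel at $\alpha=$ 0·95, $P_K(c_\alpha)$ is about 0·28 and $\hat P_K(c_\alpha)$ is about −0·21. The leading term in (4) can therefore vanish at one level. By (9), it cannot vanish at two.

## 6. KERNELS THAT DEPEND ON THE SAMPLE SIZE

Let $N=[x-1,x+1]$ and fix $C>4$. Let $\mathcal F$ consist of the densities with $r\ge2$ continuous derivatives on $N$ that satisfy $f\ge C^{-1}$ and $|f^{(j)}|\le C$ there, for $0\le j\le r$.

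Let $\mathcal W_\gamma$ be the set of all sequences of weight functions that vanish outside $N$ and satisfy
$$V=\int\omega^2\asymp n^\gamma,\qquad\sup\omega^2=o(nV).$$
No shape, smoothness or moment conditions are imposed. The standard error of the estimator $n^{-1}\sum\omega(X_i)$, which fixes the length of the intervals to first order, is of order $n^{(\gamma-1)/2}$.

**THEOREM 4.** *Let $1/(2r+1)<\gamma<1$. Put $k=1$ if $J=I$, and $k=2$ if $J=J_p$ or $J=\hat J_p$. Define*
$$e_k(\gamma)=\min\left\{(2r+1)\gamma-1,\ \ \gamma-1+\frac{2r(k+1+k\gamma)}{2r+2k+1},\ \ k\right\}.$$
*Every sequence in $\mathcal W_\gamma$ has $\sup_{f\in\mathcal F}\operatorname{err}(J)\gtrsim n^{-e_k(\gamma)}$. Some sequence in $\mathcal W_\gamma$ has $\sup_{f\in\mathcal F}\operatorname{err}(J)=O(n^{-e_k(\gamma)})$.*

*Proof.* Put $W=\int\omega^{2k+2}$, so that $W\ge2^{-k}V^{k+1}$. Uniformly over $\mathcal F$, condition (iii) holds and
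$$\mu_2\asymp V,\qquad\delta^2\asymp n\mu_1^2/V,\qquad s_{2k+2}\asymp Wn^{-k}V^{-(k+1)}.$$

For the lower bound we use the familiar device of a local perturbation (Farrell, 1972). Let $f_0\in\mathcal F$ equal $\frac14$ on $N$. Take a smooth $\varphi$ supported in $[-1,1]$, with $\varphi(0)=1$ and $\int\varphi=0$. For small constants $c_1,c_2>0$, put
$$g=c_2\max\{V^{-1},W^{-1/(2k+1)}\},\qquad f_1(u)=f_0(u)+c_1g^r\varphi\{(u-x)/g\}.$$
Then $f_1\in\mathcal F$. Hölder's inequality, with exponent $2$ or $2k+2$, gives
$$\Big|\int\omega(u)\varphi\{(u-x)/g\}\,du\Big|\le\tfrac12.$$
The biases $\mu_1$ under $f_0$ and $f_1$ therefore differ by at least $\frac12c_1g^r$. Since $W\gtrsim g^{-(2k+1)}$, one of these two densities has
$$\delta^2+s_{2k+2}\gtrsim ng^{2r}V^{-1}+g^{-(2k+1)}n^{-k}V^{-(k+1)}+n^{-k}.\tag{11}$$
Subject to $g\gtrsim V^{-1}$, the right side has its smallest order when $g$ is of the order of
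$$h=\max\{n^{-\gamma},\ n^{-(k+1+k\gamma)/(2r+2k+1)}\}.$$
That order is $n^{-e_k(\gamma)}$, and $e_k(\gamma)>0$. The lower bound now follows from (7).

For the upper bound take this $h$, a kernel satisfying (i), and a smooth function $\chi$ that is supported in $[x+\frac12,x+1]$ and equals one on a subinterval. Put
$$\omega(u)=h^{-1}K\{(x-u)/h\}+n^{\gamma/2}\chi(u)\cos(nu).\tag{12}$$
Then $V\asymp n^\gamma$, $\sup\omega^2=O(n^{2\gamma})$ and $W=O(h^{-(2k+1)}+V^{k+1})$. Taylor expansion for the first term of (12), and two integrations by parts for the second, give $\mu_1=O(h^r+n^{\gamma/2-2})$. Thus $\delta^2+s_{2k+2}=O(n^{-e_k(\gamma)})$ uniformly over $\mathcal F$.

On the event $\chi(X_1)=1$, the variable $\cos(nX_1)$ has a subdensity bounded below on $[-\frac12,\frac12]$, uniformly in $f$ and large $n$. Hence (v) holds with $m\asymp n$. Theorem 1, applied to an arbitrary sequence of densities in $\mathcal F$, completes the proof. ∎

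Chen's bandwidths correspond to $\gamma=1/(r+1)$ for $k=1$ and $\gamma=3/(2r+3)$ for $k=2$. These are exactly the points at which the first two expressions in $e_k$ agree, and the values there are his exponents $r/(r+1)$ and $4r/(2r+3)$. Within this class of weights, a better rate therefore requires a standard error of larger order.

At that price, the effective sample size $nh$ ceases to limit the accuracy. The uncorrected interval attains error $n^{-1}$ precisely when $\gamma\ge6/(4r+3)$, and the partially corrected intervals attain $n^{-2}$ precisely when $\gamma\ge15/(6r+5)$. The oscillating term in (12) acts as added noise. It shows that the bound is sharp, and we do not recommend it for practice.

## 7. AN EXAMPLE

Under full correction, the bias enters (5) at the same order as the other terms, and complete cancellation becomes possible. Consider the trapezoidal kernels
$$K_\theta(u)\propto\min\{1,(1-|u|)_+/\theta\}\qquad(0<\theta\le1).$$

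**THEOREM 5.** *There is a $\theta\in(0,1)$ with the following property. For every $f$ satisfying* (ii) *with $r=2$ and $f''(x)<0$, there is a constant $C_f>0$ such that the kernel $K_\theta$ and bandwidth $h=C_fn^{-1/3}$ give*
$$\operatorname{pr}\{f(x)\in J_{\alpha f}\}=\alpha+o(n^{-4/3})$$
*for every $\alpha\in(0,1)$.*

*Proof.* The ratio $-\delta/s_3$ tends to $y=-C_f^3\kappa f''(x)\rho_2/(2\rho_3)$, which can be given any positive value. Also $s_{j+2}/s_3^j\to\rho_{j+2}\rho_2^{j-1}\rho_3^{-j}$, and in this limit each $\rho_j$ may be replaced by $1-j\theta/(j+1)$. Hence $B(\delta)/s_3^4$ and $Q(\delta)/s_3^4$ tend to polynomials $B_\theta(y)$ and $Q_\theta(y)$ whose coefficients are continuous on $0\le\theta\le1$.

The cubic $B_\theta$ has leading coefficient $-\frac23$ and no quadratic term. Its constant term is positive, by (6) with $c=3$. By Descartes' rule it has a unique positive root $y_\theta$, which is simple and so depends continuously on $\theta$.

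At $\theta=0$,
$$B_0(y)=\tfrac16-\tfrac23y^3,\qquad432\,Q_0(y)=11+12y-12y^2-24y^3-36y^4.$$
Thus $y_0=4^{-1/3}$ and $432\,Q_0(y_0)=5+3y_0-12y_0^2>2$.

At $\theta=1$, the limits of $s_4/s_3^2$, $s_5/s_3^3$ and $s_6/s_3^4$ are $16/15$, $32/27$ and $256/189$. With coefficients rounded to four places,
$$B_1(y)=0{\cdot}3849+0{\cdot}1037y-\tfrac23y^3,\qquad Q_1(y)=0{\cdot}0583+0{\cdot}0481y-\tfrac1{30}y^2-\tfrac1{18}y^3-\tfrac1{12}y^4 .$$
Thus $0{\cdot}89<y_1<0{\cdot}90$ and $Q_1(y_1)<-0{\cdot}01$.

It follows that $B_\theta(y_\theta)=Q_\theta(y_\theta)=0$ for some $\theta\in(0,1)$. Choose $C_f$ so that $y=y_\theta$. Condition (v) holds and $\delta^4+s_6\asymp n^{-4/3}$, so (5) gives the result. ∎

## 8. CONCLUSION

The kernel controls every moment in the coverage expansion, but (8) and (9) prevent it from removing the error left by partial Bartlett correction. Chen's rate $n^{-4r/(2r+3)}$ cannot be improved by any fixed kernel of order $r$, and Theorem 4 gives the full extent of the improvement available from kernels that vary with $n$. The gain in § 7 is theoretical, since both the correction and the bandwidth depend on $f$.

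Our lower bounds concern nonrandom weights and the chi-squared calibrations of § 2. They do not cover data-driven bandwidths or other methods of calibration.

## APPENDIX 1

### Form of the expansion

Put $S_j=\sum Y_i^j$. Let $R$ be the square root of $l\{f(x)\}$ with the sign of $S_1$, and put $\hat R=R(1+\hat\beta)^{-1/2}$.

Assign *grade* 1 to $\delta$, grade $j-2$ to $s_j$ for $j\ge3$, and grade 2 to $n^{-1}$. Grades add under multiplication. Write $t_j=nE|Y_1|^j$. By Lyapunov's inequality for $\xi$, and because $n^{-1}\le s_4$, a monomial of grade $w\ge2$ that does not contain $\delta$ has modulus at most $t_{w+2}$. Put $\tau=t_7^{1/5}+|\delta|$. Then
$$\tau^5=O\{(\epsilon+|\delta|)(s_6+\delta^4)\}.\tag{A1·1}$$

**LEMMA.** *Assume* (iii) *and* (iv). *For smooth $G$ supported in a fixed compact set,*
$$E\{G(R)\}=\sum_\pi\pi\int Gq_\pi\phi+O(\|G\|\tau^5).\tag{A1·2}$$
*Here $\pi$ runs over the monomials of grade at most 4, and $\|G\|$ is the $C^{k_0}$ norm for a fixed $k_0$. The polynomials $q_\pi$ depend neither on $n$ nor on the law of $Y_1$. Each has the parity of the grade of $\pi$; moreover $q_1=1$, and $\int q_\pi\phi=0$ for $\pi\ne1$.*

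*The same holds for $\hat R$, with other polynomials. If the sample size is Poisson with mean $n$, then* (A1·2) *holds for $R$ with the monomials containing $n^{-1}$ deleted.*

*Proof. Step 1.* Put $\Delta=|S_2-1|+(\sum|Y_i|^7)^{1/5}+n^{-1/2}$. Rosenthal's inequality gives $E|S_2-1|^p=O(s_4^{p/2}+t_{2p})$ for $p\ge2$, and the first two moments of $\sum|Y_i|^7$ are $O(t_7)$. Hence $E(\Delta^5+\Delta^8)=O(t_7)$. By Hölder's inequality,
$$\sum|Y_i|^j\le S_2^{(7-j)/5}\Delta^{j-2}\qquad(3\le j\le7).\tag{A1·3}$$

Fix a large $C_1$, and suppose first that $\Delta$ is below a small constant. If $|S_1|>C_1$, the choice $\lambda=\pm C_1/2$ gives $R^2\ge C_1^2/2$. In this case $G$ and its derivatives vanish at $R$, $\hat R$ and $S_1$.

If $|S_1|\le C_1$, put $\lambda=S_1u$. Uniformly for $|u|\le2$,
$$\sum\log(1+\lambda Y_i)=S_1^2\Big\{u-\sum_{j=2}^6(-S_1)^{j-2}S_ju^j/j+O(\Delta^5)\Big\}.$$
By concavity the maximum is attained near $u=1$. Therefore $R=S_1\Omega+O(\Delta^5)$, where $\Omega$ is an analytic function of $(S_2-1,S_1S_3,\ldots,S_1^4S_6)$ that equals one at the origin.

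Give grade 1 to $S_2-1$ and grade $j-2$ to $S_j$ for $j\ge3$. Taylor expansion about $S_1$ yields
$$G(R)=T+O\{\|G\|(\Delta^5+\Delta^8)\}.\tag{A1·4}$$
Here $T$ is $G(S_1)$ plus finitely many terms $M\,p(S_1)G^{(k)}(S_1)$, in which $k\ge1$, $p$ is a polynomial, and $M$ is a monomial in $S_2-1,S_3,\ldots,S_6$ of grade at most 4. When $\Delta$ is not small, (A1·4) follows at once from (A1·3). The same argument applies to $\hat R$, because $\hat\beta$ is a rational function of $S_1,\ldots,S_4$ and $n^{-1}$; now $M$ may also contain $n^{-1}$.

*Step 2.* By Fourier inversion it suffices to expand $E(Me^{itS_1})$ with an error $O(\tau^5)$ times a fixed power of $1+|t|$. This expectation is a derivative at $\theta=0$ of
$$e^{-\theta_2}(1+\Psi/n)^n,\qquad\Psi=nE\Big\{\exp\Big(itY_1+\sum_{j=2}^6\theta_jY_1^j\Big)-1\Big\}.\tag{A1·5}$$
It is thus a finite sum of terms $\{E(e^{itY_1})\}^{n-k}$ multiplied by polynomials in $n^{-1}$ and the quantities $nE(Y_1^je^{itY_1})$, $j\ge2$.

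Expand these quantities, and $nE(e^{itY_1}-1)$, through sixth moments. The errors are $O\{(1+|t|)^7t_7\}$. For $|t|\le\tau^{-1/10}$, expansion of the logarithm and the exponential then gives $e^{-t^2/2}\sum_\pi\pi\,p_\pi(it)$, with universal polynomials $p_\pi$ and an error of the required size. For larger $|t|$ the same error bound is trivial, since both expressions are bounded and $\tau^5|t|^{50}\ge1$.

Inversion and integration by parts now give (A1·2). Every term with $\pi\ne1$ involves a derivative of $G$, so $\int q_\pi\phi=0$. Parity follows on replacing $Y_i$ by $-Y_i$. For a Poisson sample size the proof is the same, with $e^\Psi$ in place of $(1+\Psi/n)^n$. ∎

## APPENDIX 2

### Calculation of the coefficients

We first find the terms free of $n^{-1}$, by adding finitely many small observations to the Gaussian limit. This way of generating an expansion is in the spirit of Götze (1985). The cancellation of high powers of $z$ found below reflects the dual likelihood structure studied by Mykland (1995, 1999).

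*Reduction to an explicit density.* Write $[y^j]$ for extraction of a Taylor coefficient, and put $p_j=\sum y_i^j$. For a symmetric function $F$, define the formal series
$$\mathcal EF=\sum_{k\ge0}\frac1{k!}\sum_{j_1,\ldots,j_k\in\{1,3,4,\ldots\}}s_{j_1}\cdots s_{j_k}\,[y_1^{j_1}\cdots y_k^{j_k}]F(y_1,\ldots,y_k).$$
Then
$$\mathcal E\prod u(y_i)=\exp\Big(\sum_{j\ne0,2}s_j[y^j]u\Big).\tag{A2·1}$$
The contribution of $s_2=1$ to $\Psi$ in (A1·5) is $\theta_2-t^2/2$. Hence, as formal series,
$$e^{\Psi-\theta_2}=\mathcal E\,E\exp\Big\{it(Z+p_1)+\sum\theta_jp_j\Big\},$$
where $Z$ is standard normal. The terms of (A1·2) free of $n^{-1}$ are therefore those of $\mathcal E\,E(T)$, with $T$ evaluated at $S_1=Z+p_1$, $S_2=1+p_2$ and $S_j=p_j$ for $j\ge3$.

At these values, $T$ is the expansion through grade 4 of $G(R_y)$, where $R_y$ is the signed root of
$$2\max_\lambda\{\lambda Z-\tfrac12\lambda^2+\Lambda(\lambda)\},\qquad\Lambda(\lambda)=\sum\log(1+\lambda y_i).$$

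We may replace $T$ by $G(R_y)$, because $\mathcal E$ does not lower grades. To see this, suppose that $y_i^j$ draws on factors $p_{k_1},\ldots,p_{k_q}$, with every index at least 2. If $q=1$, then $j\ge\max(k_1,3)$. If $q\ge2$, then $j-2\ge\sum(k_l-1)$. In both cases the grade of $s_j$ is at least the total grade of these factors.

The density of $R_y$ is explicit. Put
$$\tilde y_i=\frac{y_i}{1+\lambda y_i},\qquad\hat y_i=2\lambda^{-2}\{\log(1+\lambda y_i)-\lambda\tilde y_i\}.$$
At the maximum,
$$Z=\lambda-\Lambda',\qquad R_y^2=\lambda^2\Big(1+\sum\hat y_i\Big),\qquad Z^2=R_y^2-2\Lambda+\Lambda'^2.$$
So $R_y$ has density $\phi(z)\varrho(z)$, where $\varrho(z)\,dz=e^{\Lambda-\Lambda'^2/2}(1-\Lambda'')\,d\lambda$. Taking the residue of $z^{-k-1}\varrho(z)\,dz$ gives
$$[z^k]\varrho=[\lambda^k]\prod(1+\lambda y_i)\;e^{-(\sum\tilde y_i)^2/2}\Big(1+\sum\tilde y_i^2\Big)\Big(1+\sum\hat y_i\Big)^{-(k+1)/2}.\tag{A2·2}$$
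We need the parts $q^{(2)}(z)$ and $q^{(4)}(z)$ of $\mathcal E\varrho(z)$ that have grades 2 and 4.

*Degree and leading coefficient.* Expand the last three factors of (A2·2) in the $\tilde y_i$ and $\hat y_i$. Each variable then appears through a factor $(1+\lambda y)\tilde y^a\hat y^b$, in which the coefficient of $y^j$ is a multiple of $\lambda^{j-a-2b}$. If $a+2b\le1$, this factor is $1+\lambda y$ or $y$, and contains no power $j\ge3$.

Thus each $s_j$ comes with a power of $\lambda$ no greater than its grade, and $q^{(k)}$ has degree at most $k$. Equality requires $(a,b)=(0,0)$ when $j=1$, and $(a,b)=(2,0)$ or $(0,1)$ when $j\ge3$. Summed over $j$, these three cases contribute $\lambda\delta$, $F_1-1$ and $F_2-1$, where
$$F_1=\sum_{j\ge0}s_{j+2}(-\lambda)^j,\qquad F_2=\sum_{j\ge0}\frac{2s_{j+2}(-\lambda)^j}{(j+1)(j+2)}.$$
The coefficient of $\tilde y_1^2\cdots\tilde y_p^2$ in $e^{-(\sum\tilde y_i)^2/2}(1+\sum\tilde y_i^2)$ is
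$$p!\binom{-1/2}{p}+p!\binom{-1/2}{p-1}=p!\binom{1/2}{p}.$$
The coefficient of a product of $q$ distinct $\hat y_i$ in the last factor of (A2·2) is $q!\binom{-(k+1)/2}{q}$. Summing over the numbers of variables of each kind, we obtain
$$[z^k]q^{(k)}=[\lambda^k]\,e^{\lambda\delta}F_1^{1/2}F_2^{-(k+1)/2}.\tag{A2·3}$$

For $k=2$ this equals $\frac12(\delta^2+\beta)$. Since $q^{(2)}$ is even and $\int q^{(2)}\phi=0$, we have $q^{(2)}=\frac12(\delta^2+\beta)H_2$, where $H_j$ is the $j$th Hermite polynomial. For $k=4$, (A2·3) gives the column $A_4$ of Table 1.

*Constant coefficient.* By (A2·2),
$$\varrho(0)=e^{-p_1^2/2}(1+p_2)^{1/2}=E\Big(\prod e^{iZy_l+y_l^2/2}\Big)\,e^{-p_2/2}(1+p_2)^{1/2}.$$
The derivatives of $e^{-p/2}(1+p)^{1/2}$ at zero, of orders $0,\ldots,4$, are $1,0,-\frac12,1,-\frac94$. Let $\langle\cdot\rangle$ denote expectation over $Z$, followed by replacement of each power $\zeta^k$ with the $k$th of these derivatives. Then (A2·1) gives
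$$\mathcal E\varrho(0)=\Big\langle\exp\sum_{j\ne0,2}i^js_jh_j\Big\rangle,\qquad h_j=[y^j]\,e^{Zy-y^2/2-\zeta y^2}.\tag{A2·4}$$
Explicitly, with $H_j=H_j(Z)$,
$$h_1=Z,\qquad h_3=\tfrac16H_3-\zeta Z,\qquad h_4=\tfrac1{24}H_4-\tfrac12\zeta H_2+\tfrac12\zeta^2,$$
$$h_5=\tfrac1{120}H_5-\tfrac16\zeta H_3+\tfrac12\zeta^2Z,\qquad h_6=\tfrac1{720}H_6-\tfrac1{24}\zeta H_4+\tfrac14\zeta^2H_2-\tfrac16\zeta^3.$$
Orthogonality, together with $ZH_3=H_4+3H_2$ and $H_3^2=H_6+9H_4+18H_2+6$, gives the column $A_0$ of Table 1. The two longest calculations are
$$-\tfrac12\langle h_3^2h_4\rangle=-\tfrac12\langle\tfrac14+\tfrac{13}{12}\zeta^2-\zeta^3+\tfrac12\zeta^4\rangle=\tfrac{29}{24},$$
$$\tfrac1{24}\langle h_3^4\rangle=\tfrac1{24}\langle\tfrac{31}{12}+7\zeta^2-4\zeta^3+3\zeta^4\rangle=-\tfrac{35}{72}.$$

Table 1. *Coefficients of the monomials in $A_4=[z^4]q^{(4)}$ and $A_0=q^{(4)}(0)$*

| Monomial | $A_4$ | $A_0$ | Monomial | $A_4$ | $A_0$ |
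|---|---|---|---|---|---|
| $s_6$ | 1/3 | 1/6 | $\delta s_3s_4$ | 7/18 | −5/6 |
| $s_3s_5$ | −1/2 | −1/2 | $\delta s_3^3$ | −1/6 | 1/2 |
| $s_4^2$ | −61/288 | −37/96 | $\delta^2s_4$ | 1/24 | 1/8 |
| $s_3^2s_4$ | 41/72 | 29/24 | $\delta^2s_3^2$ | −1/36 | −1/12 |
| $s_3^4$ | −35/216 | −35/72 | $\delta^3s_3$ | 1/18 | −1/6 |
| $\delta s_5$ | −1/4 | 1/4 | $\delta^4$ | 1/24 | 1/8 |

As a check, the five entries of $A_0$ free of $\delta$ add to $1/288$. This is the coefficient in Stirling's series, as it must be for the Poisson count produced by a uniform kernel.

Since $q^{(4)}$ is even, has degree at most 4 and satisfies $\int q^{(4)}\phi=0$,
$$q^{(4)}=A_4H_4+(3A_4-A_0)H_2.$$
From the table,
$$A_4=Q(\delta)+\tfrac18(\delta^2+\beta)^2,\qquad6A_4-2A_0=B(\delta)+n^{-1}\beta.$$

*Terms containing $n^{-1}$.* For even $G$, write these terms of (A1·2) as $n^{-1}(g_0+g_2)$, where $g_j$ has grade $j$. They are universal, so we may identify them by taking $w_i=W_i+d/n$, with $d$ fixed and $W_i$ drawn from a fixed bounded law of mean zero and variance one.

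Apply (A1·2) with sample size $\nu$, and average over a Poisson variable $\nu$ of mean $n$. Values outside $[n/2,2n]$ are exponentially unlikely. The quantities $\delta^2$ and $\beta$ become $\nu\delta^2/n$ and $n\beta/\nu$, whose averages are $\delta^2$ and $\beta+n^{-1}\beta$, up to $O(n^{-3})$. The terms of grade 4 change by $o(n^{-2})$.

The result must agree with the Poisson form of the Lemma. Hence $g_0=0$ and $g_2=-\frac12\beta\int GH_2\phi$. This is a polynomial identity, because $d$ and the higher moments of $W_1$ range over a set with nonempty interior.

*The resulting expansion.* Let $\phi_b$ be the $N(0,1+b)$ density, whose expansion in $b$ begins $\phi\,(1+\frac12bH_2+\frac18b^2H_4)$. We have proved that, for even $G$,
$$E\{G(R)\}=\int G\,\big[\phi_{\delta^2+\beta}+\{\tfrac12B(\delta)H_2+Q(\delta)H_4\}\phi\big]+O(\|G\|\tau^5).\tag{A2·5}$$

Over $[-z,z]$, the integrals of $H_2\phi$ and $H_4\phi$ are $-2z\phi(z)$ and $-2(z^3-3z)\phi(z)$. Integrate the bracket in (A2·5) over $z^2\le c_\alpha(1+b)$, with $b=\delta^2+\beta$, $\beta$ and $0$ in turn, and subtract from $\alpha$. This gives the right sides of (5), (3) and (2). For (3) we use that any monomial of grade 4 containing $\delta$ is
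$$O(|\delta|t_5+\delta^4)=O\{|\delta|(s_4s_6)^{1/2}+\delta^4\}=o(\delta^2+s_6).\tag{A2·6}$$
For (2) we also use $s_6\le\epsilon^2s_4$.

A smooth average over $\alpha$ of the indicators of $z^2\le c_\alpha(1+b)$ is a smooth, even, compactly supported function of $z$. By (A1·1), this proves the integrated forms of (2), (3) and (5).

## APPENDIX 3

### The estimated Bartlett factor

For even $G$, the Lemma shows that
$$E\{G(\hat R)\}-E[G\{R(1+\beta)^{-1/2}\}]\tag{A3·1}$$
is a universal polynomial of grade at most 4, apart from $O(\|G\|\tau^5)$. For $w_i=W_i+d/n$ as above, (A3·1) is $O(E|\hat\beta-\beta|)=O(n^{-3/2})$, so only terms of grade 4 occur. By (A2·6), it is enough to find them when $d=0$.

Put $m_j=E(W_1^j)$, $U_j=n^{-1/2}\sum(W_i^j-m_j)$ and $G_1(z)=-\frac12zG'(z)$. Then (A3·1) equals $E\{(\hat\beta-\beta)G_1(R)\}+O(n^{-5/2})$. Outside an event of exponentially small probability, $n\hat\beta$ is a smooth function of the first four sample moments. Hence, with a remainder of size $O(n^{-3/2})$ in mean,
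$$n(\hat\beta-\beta)=n^{-1/2}\sum b_jU_j+\tfrac12n^{-1}\sum b_{jk}U_jU_k .$$
Up to symmetry, the nonzero second derivatives are
$$b_{11}=2(m_4-m_3^2),\quad b_{22}=3m_4-4m_3^2,\quad b_{23}=2m_3,\quad b_{24}=-1,\quad b_{33}=-\tfrac23 .$$

The linear terms are negligible. To see this, multiply the law of $W_1$ by $1+n^{-3/2}(W_1^j-m_j)$. The likelihood ratio of the sample is $1+n^{-1}U_j$, with an error $O(n^{-2})$ in $L^2$. Under the new law, $\delta=O(n^{-1})$ and $\beta$ changes by $O(n^{-5/2})$. By (A2·5), $E\{G_1(R)\}$ changes by $O(n^{-2})$. Therefore $E\{U_jG_1(R)\}=O(n^{-1})$.

For the quadratic terms, $R-U_1\to0$ in probability. The central limit theorem and uniform integrability give
$$E\{U_jU_kG_1(R)\}\to\int G_1\,(m_{j+k}-m_jm_k+m_{j+1}m_{k+1}H_2)\,\phi .$$
The required terms of (A3·1) are thus $\int G_1(d_0+d_1H_2)\phi$, where
$$d_0=-\tfrac43s_6+2s_3s_5+\tfrac32s_4^2-2s_3^2s_4+n^{-1}(s_4-s_3^2-\beta),$$
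$$d_1=-s_3s_5-\tfrac13s_4^2+\tfrac72s_3^2s_4-2s_3^4+n^{-1}(s_4-s_3^2).$$
Integration by parts shows that they add $\psi_\alpha\{d_0+d_1(c_\alpha-1)\}$ to the coverage. Since $P(c)-d_0-d_1(c-1)=\hat P(c)$, the integrated form of (4) follows.

## APPENDIX 4

### Expansion at a single level

Assume (v). We use splitting and integration by parts, as Bally & Caramellino (2016) did for sums.

Let $U$ have density $q(u)\propto\exp[-1/\{u(1-u)\}]$ on $(0,1)$. By (v), the law of $Y_1$ is a mixture in which the law of $y_0+m^{-1/2}U$, for some $y_0$, has probability of exact order $m/n$. Also $m^{-1/2}\le2\epsilon$, so $m$ grows at least as a power of $n$. Outside an event of probability $O(n^{-3})$, at least $m_0$ observations come from this component, for some integer $m_0\asymp m$.

Condition on the mixture labels and on all observations except the first $m_0$ of these. Let $\mathbf q$ be the joint density of the remaining $m_0$ variables, and let $\partial=m_0^{-1}\sum\partial/\partial Y_i$, the sum being over those variables. Then
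$$\partial^j\log\mathbf q=(m^{1/2}/m_0)^j\sum(\log q)^{(j)}(U_i).$$
This has bounded moments of all orders, because the summands have all moments and are centred when $j=1$. Since $\partial^k\mathbf q/\mathbf q$ is a polynomial in these quantities, $\int|\partial^k\mathbf q|=O(1)$ for every $k$.

Let $\chi(S_1,S_2)$ be a smooth cut-off that equals one when $|S_1|\le C_1$ and $|S_2-1|\le\frac14$, and is supported where $|S_1|\le2C_1$ and $|S_2-1|\le\frac12$. By Bernstein's inequality, $\operatorname{pr}(|S_2-1|>\frac14)=O(n^{-3})$. As in Appendix 1, $R^2\ge C_1^2/2$ if $|S_1|>C_1$ and $S_2\le\frac32$. For large $C_1$, inserting $\chi$ therefore changes the law of $R$ on a given compact set by $O(n^{-3})$ in total variation.

On the support of $\chi$, write $\sum\log(1+\lambda Y_i)=\lambda S_1-\lambda^2F(\lambda)$. For bounded $\lambda$ we have $F=\frac12S_2+O(\epsilon)$, and every derivative of $F$ of positive order, in $\lambda$ or $\partial$, is $O(\epsilon)$. Also $\partial S_1=1$ and
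$$R=S_1\big[2\max_u\{u-u^2F(S_1u)\}\big]^{1/2}.$$
By the implicit function theorem, $\partial R=S_2^{-1/2}+O(\epsilon)\ge\frac12$, and each $\partial^kR$ is bounded. Each $\partial^k\chi$ is bounded too. The same statements hold for $\hat R$, since $\hat\beta$ and its $\partial$-derivatives are $O(\epsilon)$ on this set.

Repeated integration by parts, using $e^{itR}=(it\,\partial R)^{-1}\partial e^{itR}$, shows that the conditional expectation of $\chi e^{itR}$ is $O(|t|^{-k})$ for every $k$, uniformly in the conditioning variables. Thus, on a given compact set and up to $O(n^{-3})$ in total variation, $R$ and $\hat R$ have densities whose derivatives of each order are bounded uniformly in $n$.

Finally, let $G$ be the convolution of the indicator of $[-z,z]$ with a smooth, even, compactly supported kernel of order at least $J$ and width $\sigma=n^{-\eta/(2k_0)}$. Replacing the indicator by $G$ changes both the probability and the main terms of (A1·2) by $O(\sigma^J+n^{-3})$, uniformly for bounded $z$. For large $J$ this is $o(s_6)$, because $s_6\ge n^{-2}$. Moreover $\|G\|=O(n^{\eta/2})$, so (A1·1) and (v) give $\|G\|\tau^5=o(s_6+\delta^4)$. The calculations of Appendices 2 and 3 therefore hold at each level, which completes the proof of Theorem 1. ∎
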